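# How fast is integral-type event-triggered bipartite consensus? Sharp rates under a grounded small-gain condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung, Trinh and Choi proved that an integral-type trigger drives linear agents to bipartite consensus, but their proof gives no rate. We determine the worst-case rate on every undirected, connected, structurally balanced graph. We assume that the gain also stabilizes all grounded subnetworks, that the thresholds obey a small-gain bound, and that the offset in the trigger is positive and decays exponentially. Over any ball of initial disagreements, the decay is exponential if the agent matrix is Hurwitz, and exactly of order $t^{-1/2}$ if its spectral abscissa is zero. There is no uniform decay if the abscissa is positive. Examples show that single solutions can be almost as slow as the worst case, and that the condition on grounded subnetworks cannot be dropped.

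**Index Terms:** bipartite consensus, integral-based event triggering, convergence rate, Kron reduction.

## I. Introduction

Agents on a signed graph reach bipartite consensus when their states agree up to sign [2]. Event-triggered protocols pursue agreement with intermittent communication [3], [4]. For single integrators, exponential convergence is known for pointwise triggers [5]. It is also known for dynamic triggers with a damped internal variable [7], a mechanism due to Girard [6].

Integral-type triggers were introduced by Mousavi, Ghodrat and Marquez [8] and developed for networks in [9]–[11]. Zhang, Lunze and Wang [11] used them to combine exact consensus with a positive minimum inter-event time. Chung, Trinh and Choi [1] treated signed graphs and added a decaying offset $h$ to the trigger. As explained in [1], the consensus proofs in this line of work rely on Barbalat's lemma, which is qualitative. We know of no earlier rate for this trigger.

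We ask how fast it converges. An agent whose error is below its threshold accumulates credit that never expires. It can therefore stay silent for arbitrarily long times, during which the disagreement can grow by an arbitrarily large factor. Thus square integrability of the disagreement does not by itself give a rate.

Our main observation is that the Kron reduction [12] of the state onto the silent agents solves an autonomous linear equation, whatever the other agents do. We control those other agents by a standard $L^2$ small-gain argument (see [13] for this viewpoint on event triggering). We then choose a good starting time by Riesz's rising sun argument [14].

*Statement of contributions:*

1. Under Assumption III.1, and for a positive, exponentially decaying $h$, we classify the worst-case rate by the spectrum of the agent matrix (Theorem III.6). In particular, convergence is uniformly exponential on balls if and only if the uncontrolled agents are already asymptotically stable.
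2. Under the same conditions, zero spectral abscissa implies that every solution is $o(t^{-1/2})$. Scalar examples show that this is optimal, and that for unstable agents single solutions can converge arbitrarily slowly (Theorem IV.1).
3. For two integrators with specially chosen thresholds, all but countably many large initial disagreements decay no faster than $1/(\sqrt t\log t)$ along a sequence of times (Theorem IV.2). A planar version has $h\equiv0$, so removing the offset does not restore exponential convergence.
4. The hypotheses of [1] alone do not guarantee uniform decay, even for marginally stable agents (Proposition IV.3).

Section II fixes the model, Section III proves the classification, Section IV contains the examples, and Section V concludes.

## II. Preliminaries

### A. Notations

Vector norms are Euclidean, and $\|\cdot\|_2$ is the $L^2$ norm on the time interval under discussion. Positive constants $c,C$ depend only on the system data and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Kronecker products with identity matrices are suppressed.

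### B. Graphs

The signed graph has vertex set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and weights $w_{ij}$. It is undirected, connected and structurally balanced, so there are signs $\sigma_i$ with $\sigma_i\sigma_jw_{ij}=|w_{ij}|$ [2]. Let $L$ be the Laplacian with weights $|w_{ij}|$, called $L_D$ in [1].

For a nonempty proper subset $S\subset\mathcal V$, the *grounded Laplacian* $L_{SS}$ is positive definite. Let $\Sigma$ be the finite set of nonzero eigenvalues of $L$ and of all its grounded Laplacians.

### C. Problem formulation

The closed loop of [1] is
$$\dot x_i=Ax_i-BK\sum_j|w_{ij}|\big(\hat x_i-\operatorname{sgn}(w_{ij})\hat x_j\big),\qquad x_i\in\mathbb R^n,$$
where $\hat x_i(t)=e^{(t-t_k^i)A}x_i(t_k^i)$ on $[t_k^i,t_{k+1}^i)$ and $t^i_0=0$. The mean $\bar z=\frac1N\sum_i\sigma_ix_i$ solves $\dot{\bar z}=A\bar z$. Put
$$\delta_i=\sigma_ix_i-\bar z,\qquad \hat\delta_i=\sigma_i\hat x_i-\bar z,\qquad e=\hat\delta-\delta,\qquad q=L\hat\delta .$$
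Between events,
$$\dot\delta_i=A\delta_i-BKq_i,\qquad \dot{\hat\delta}_i=A\hat\delta_i,\qquad \dot e_i=Ae_i+BKq_i. \tag{1}$$

Let $\beta_i>0$, let $h\ge0$ be continuous and integrable, and set $H(t)=\int_t^\infty h$. In [1], $h>0$ and $H(0)=1$. The *credit* of agent $i$ is
$$\eta_i(t)=\int_{t_k^i}^t\big(\beta_i\|q_i\|^2+\beta_ih-\|e_i\|^2\big)\,ds. \tag{2}$$
The agent next *fires* at $t^i_{k+1}$, the infimum of the times $t>t_k^i$ at which this integral is negative.

On $[t_k^i,t_k^i+\tau]$, (1) gives $\|e_i\|_2\le\tau e^{\tau\|A\|}\|BK\|\,\|q_i\|_2$. So, as in [1], inter-event times are bounded below and solutions are global. Each $\eta_i$ is continuous and nonnegative, and it vanishes when agent $i$ fires.

Let $\omega$ be the largest real part of an eigenvalue of $A$. We study
$$E=\|\delta\|^2+\|e\|^2,\qquad \Phi_R(t)=\sup\{\|\delta(s)\|:\ s\ge t,\ \|\delta(0)\|\le R\}.$$
Note that $E$ does not increase at events. Constants in asymptotic statements about $\Phi_R$ may depend on $R$.

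## III. Main results

**Assumption III.1.**

(a) $A-\mu BK$ is Hurwitz for every $\mu\in\Sigma$.

(b) $\beta_{\max}\gamma^2<1$, where $\beta_{\max}=\max_i\beta_i$ and
$$\gamma=\max_{\mu\in\Sigma}\ \sup_{\operatorname{Re}\nu=0}\big\|\mu(\nu I-A+\mu BK)^{-1}(\nu I-A)\big\|.$$

This can be arranged for every stabilizable pair $(A,B)$. Take $K=B^TP$, where $P>0$ and $A^TP+PA-(\min\Sigma)PBB^TP<0$, and take the $\beta_i$ small. This is the design of [1] with $\min\Sigma$ in place of the algebraic connectivity. For single integrators with any positive gain, the assumption reduces to $\beta_{\max}\|L\|^2<1$.

For a nonempty proper subset $S$ with complement $U$, define
$$\xi^S=\delta_S+L_{SS}^{-1}L_{SU}\hat\delta_U,\qquad Y^S=\big(\hat\delta_U,\ \delta_U-L_{US}L_{SS}^{-1}\delta_S\big).$$
In the two extreme cases, set $\xi^{\mathcal V}=\delta$ and $Y^\emptyset=(\hat\delta,\delta)$, and let $Y^{\mathcal V}$ and $\xi^\emptyset$ be empty vectors.

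**Lemma III.1.** *For every $S$ we have $E\asymp\|\xi^S\|^2+\|e_S\|^2+\|Y^S\|^2$. If no agent outside $S$ fires in $(a,t]$, then on $[a,t]$*
$$q_S=L_{SS}(\xi^S+e_S),\qquad \dot\xi^S=A\xi^S-BKq_S,\qquad \dot Y^S=F_SY^S,$$
*where $F_S$ is a constant matrix whose eigenvalues are eigenvalues of $A$.*

*Proof.* The extreme cases follow directly from (1). Otherwise, $(\xi^S,e_S,Y^S)$ determines in turn $\hat\delta_U$, $\delta_S$, $\hat\delta_S$ and $\delta_U$. This gives the equivalence of norms.

The first identity is the definition of $q_S$. The second holds because $\dot{\hat\delta}_U=A\hat\delta_U$ throughout $[a,t]$. Finally,
$$q_U-L_{US}L_{SS}^{-1}q_S=(L_{UU}-L_{US}L_{SS}^{-1}L_{SU})\hat\delta_U$$
does not involve $\hat\delta_S$. By (1), $Y^S$ therefore solves a block triangular system whose diagonal blocks are copies of $A$. ∎

Set $W_S=\|\xi^S\|^2+\|e_S\|^2+\sum_{i\in S}\eta_i$.

**Lemma III.2.** *Under Assumption III.1, if no agent outside $S$ fires in $(a,t]$, then*
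$$W_S(t)+\int_a^t\big(\|\xi^S\|^2+\|e_S\|^2\big)\le C\big(W_S(a)+H(a)\big).$$

*Proof.* Diagonalize $L_{SS}$ orthogonally. If $S=\mathcal V$, the zero modes of $\xi^S$ and $q$ vanish. Every other mode satisfies
$$\dot\xi_\mu=(A-\mu BK)\xi_\mu-\mu BKe_\mu,\qquad q_\mu=\mu(\xi_\mu+e_\mu).$$
This system is exponentially stable, and its gain from $e_\mu$ to $q_\mu$ is at most $\gamma$. Hence, on $[a,t]$,
$$\|q_S\|_2\le\gamma\|e_S\|_2+C\|\xi^S(a)\|,\qquad \|\xi^S(t)\|+\|\xi^S\|_2\le C\big(\|e_S\|_2+\|\xi^S(a)\|\big). \tag{3}$$
By (2),
$$\sum_{i\in S}\eta_i(t)+\|e_S\|_2^2\le\sum_{i\in S}\eta_i(a)+\beta_{\max}\|q_S\|_2^2+N\beta_{\max}H(a).$$
Since $\beta_{\max}\gamma^2<1$, (3) and Young's inequality bound the left side by $C(W_S(a)+H(a))$. Then (3) bounds the terms involving $\xi^S$.

Finally, $\frac d{dt}\|e_i\|^2\le C(\|e_i\|^2+\|q_i\|^2)$ between events, and firing resets $e_i$ to zero. So $\|e_S(t)\|^2\le\|e_S(a)\|^2+C(\|e_S\|_2^2+\|q_S\|_2^2)$. ∎

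Taking $S=\mathcal V$ and $a=0$ gives
$$\sup_tE(t)+\int_0^\infty E\le C\big(\|\delta(0)\|^2+H(0)\big). \tag{4}$$
Since $\dot E\le CE$ between events, $E(t)\le C\int_{t-1}^tE\to0$. Thus every solution reaches bipartite consensus.

The next estimate does not depend on the credits held at time $a$.

**Lemma III.3.** *Let Assumption III.1 hold, and fix $a<t$. Let $S(s)$ be the set of agents that fire in $(a,s]$. Put $m(s)=\|Y^{S(s)}(s)\|^2$ and $M=H(a)+\sup_{a<s\le t}m(s)$. Then*
$$E(t)\le CM,\qquad \int_a^tE\le CM+C\int_a^tm .$$

*Proof.* The set $S(s)$ grows at times $\tau_1<\dots<\tau_k$ in $(a,t]$, where $k\le N$. Put $\tau_0=a$ and $S_j=S(\tau_j)$. We show by induction that $W_{S_j}(\tau_j)\le CM$. This is trivial for $S_0=\emptyset$.

Suppose it holds for $j$. On the interval where $S(s)=S_j$, Lemma III.2 bounds both $W_{S_j}$ and $\int(\|\xi^{S_j}\|^2+\|e_{S_j}\|^2)$ by $CM$. Lemma III.1 then gives $E\le CM$ on that interval. If $j<k$, this also gives $E(\tau_{j+1})\le CM$.

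At time $\tau_{j+1}$, the credits in $S_j$ are at most $CM$ by continuity. The agents in $S_{j+1}\setminus S_j$ have just fired, so their credits are zero. Hence $W_{S_{j+1}}(\tau_{j+1})\le CM$.

There are at most $N$ steps, so the constants are uniform. The last interval gives the first assertion. Summing the integral bounds and using Lemma III.1 gives the second. ∎

**Lemma III.4.** *If no eigenvalue of $F$ has positive real part, then every solution of $\dot Y=FY$ satisfies*
$$\|Y(T)\|^2\le\frac{C_F}T\int_0^T\|Y\|^2\qquad\text{for all }T>0.$$

*Proof.* In a Jordan basis, each coordinate is $e^{\nu s}p(s)$, where $\operatorname{Re}\nu\le0$ and $p$ is a polynomial of bounded degree. Rescaling and equivalence of norms give $|p(T)|^2\le\frac CT\int_0^T|p|^2$. Moreover, $|e^{\nu T}|\le|e^{\nu s}|$ for $s\le T$. ∎

The lower bound needs weaker hypotheses, and holds in particular under those of [1].

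**Lemma III.5.** *Suppose that $h(0)>0$ and that $A-\lambda BK$ is Hurwitz for some eigenvalue $\lambda>0$ of $L$. For every $R>0$ and all large $t$, we have $\Phi_R(t)\ge ct^{-1/2}$ if $\omega=0$, and $\Phi_R(t)\ge c$ if $\omega>0$.*

*Proof.* Choose an eigenpair $Aw=\nu w$ with $\operatorname{Re}\nu=\omega$, taking $w$ real if $\nu$ is real. Then $BKw\ne0$, since $A-\lambda BK$ is Hurwitz. Define
$$\hat\zeta(s)=\operatorname{Re}(e^{\nu s}w),\qquad \dot\zeta=A\zeta-\lambda BK\hat\zeta,\qquad\zeta(0)=\hat\zeta(0).$$
The function $\zeta$ is an exponential polynomial whose exponents are eigenvalues of $A$. The exponent $\nu$ occurs in $\zeta$, because it occurs in $\dot\zeta-A\zeta$. Therefore
$$\zeta(s)=s^de^{\omega s}\big(\pi(s)+o(1)\big)$$
for an integer $d\ge0$ and a nonzero vector trigonometric polynomial $\pi$ with real frequencies.

Put $g(s)=(1+s)^de^{\omega s}$, so that $\|\zeta\|+\|\hat\zeta\|\le Cg$. As $\ell\to\infty$, the mean of $\|\pi\|^2$ over $[t,t+\ell]$ tends to a positive limit, uniformly in $t$. So for a fixed $\ell\ge1$ and all large $t$, some $s_t\in[t,t+\ell]$ satisfies $\|\zeta(s_t)\|\ge cg(s_t)$.

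Let $Lv=\lambda v$ with $\|v\|=1$, and take
$$\delta(0)=\varepsilon v\otimes\zeta(0),\qquad \varepsilon^2=c_0\Big/\int_0^{t+\ell}g^2 .$$
Until the first event, $\delta=\varepsilon v\otimes\zeta$ and $\hat\delta=\varepsilon v\otimes\hat\zeta$. For such times $s\le t+\ell$, monotonicity of $g$ gives
$$\int_0^s\|e_i\|^2\le Cc_0\frac{s}{t+\ell}\le Cc_0\min(s,1).$$
On the other hand, $\int_0^sh\ge c\min(s,1)$. So for a small fixed $c_0$, no agent fires in $(0,t+\ell]$. Consequently
$$\|\delta(s_t)\|^2\ge c\,g(t)^2\Big/\int_0^{t+\ell}g^2 .$$
This is at least $c/t$ if $\omega=0$, and at least $c$ if $\omega>0$. Finally, $\|\delta(0)\|\le R$ for large $t$, because $\varepsilon\to0$. ∎

**Theorem III.6.** *Let Assumption III.1 hold, and let $R>0$.*

1. *If $\omega<0$ and $H$ decays exponentially, then $\Phi_R$ decays exponentially.*
2. *If $\omega=0$, then every solution satisfies*
$$E(t)\le\frac Ct\int_{t/2}^tE(s)\,ds+CH(t/2),\qquad t>0. \tag{5}$$
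*Hence $\|\delta(t)\|=o(t^{-1/2})$ when $H(t)=o(1/t)$. When $H(t)=O(1/t)$, we have $\Phi_R(t)=O(t^{-1/2})$, and $\Phi_R(t)\asymp t^{-1/2}$ for large $t$ if also $h(0)>0$.*
3. *If $\omega>0$ and $h(0)>0$, then $\Phi_R(t)\asymp1$, although $\delta(t)\to0$ for every solution.*

*Proof.* 1) In Lemma III.3, the agents outside $S(s)$ are silent on all of $(a,s]$. Each $F_S$ is Hurwitz, so $m(s)\le Ce^{-c(s-a)}E(a)$. Thus
$$E(t)+\int_a^tE\le C\big(E(a)+H(a)\big). \tag{6}$$
Let $J(a)=\int_a^\infty E$. Letting $t\to\infty$ in (6) gives $J'\le-cJ+H$ almost everywhere. By (4), $J$ decays exponentially, uniformly for $\|\delta(0)\|\le R$. Averaging (6) over $a\in[t-1,t]$ gives $E(t)\le C(J(t-1)+H(t-1))$.

2) Fix any $\bar E>\frac2t\int_{t/2}^tE$. Let $a$ maximize $s\mapsto\int_{t/2}^s(E-\bar E)$ on $[t/2,t]$. Then $a<t$, and
$$\int_a^sE\le\bar E\,(s-a)\qquad\text{for all }s\in(a,t].$$
Apply Lemma III.3 with this $a$. For fixed $s$, the function $Y^{S(s)}(\cdot)$ solves its autonomous equation on the whole interval $[a,s]$. Lemmas III.4 and III.1 give
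$$m(s)\le\frac C{s-a}\int_a^sE\le C\bar E .$$
Hence $E(t)\le C\bar E+CH(t/2)$, which proves (5). The upper bounds follow from (4) and (5). The lower bound is Lemma III.5.

3) This follows from (4), the remark after it, and Lemma III.5. ∎

Case 2 allows Jordan blocks on the imaginary axis. It includes chains of integrators and harmonic oscillators.

## IV. Examples

### A. Sharpness for single solutions

**Theorem IV.1.** *Let $n=1$, $A=\omega\ge0$, $B=K=1$, $\beta_i=\beta$ and $h=\kappa e^{-\kappa t}$ with $\kappa>0$. Suppose that $L$ has an eigenvector $v\in\{0,\pm1\}^N$ whose eigenvalue $\lambda$ satisfies $\omega+\kappa/2\le\lambda$ and $3\beta\lambda^2<1$. For every positive function $\varrho(t)\to0$, there is a solution with*
$$\limsup_{t\to\infty}\frac{\sqrt t\,\|\delta(t)\|}{\varrho(t)}=\infty\ \text{ if }\omega=0,\qquad \limsup_{t\to\infty}\frac{\|\delta(t)\|}{\varrho(t)}=\infty\ \text{ if }\omega>0 .$$

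Complete graphs and regular bipartite graphs with unit weights have such eigenvectors. For two agents with unit weight, $\kappa=1$, $0\le\omega<1$ and small $\beta$, both Assumption III.1 and the hypotheses of [1] hold as well.

*Proof.* Consider solutions $\delta=y(t)v$. Agents with $v_i=0$ never fire, and the others fire together. At an event time $s$, let $u=|y(s)|/\sqrt{h(s)}>0$. Until the next event, $y(s+r)=(1-\lambda r)e^{\omega r}y(s)$. That event occurs after the time $T=T(u)$ determined by
$$\int_0^T\big[\lambda^2u^2e^{2\omega r}(r^2-\beta)-\beta e^{-\kappa r}\big]dr=0. \tag{7}$$
The integrand changes sign exactly once. So $T$ is continuous and strictly decreasing, with $T(0+)=\infty$ and $\sqrt\beta\le T(\infty)\le\sqrt{3\beta}<1/\lambda$. The next value of $u$ is
$$f(u)=u\,|1-\lambda T|\,e^{(\omega+\kappa/2)T}.$$

Define $b_0$ by $T(b_0)=1/\lambda$. Then $f(b_0)=0$ and $f(\infty)=\infty$. For $u\ge b_0$ we have $f(u)\le u(1-\lambda T)e^{\lambda T}<u$. Hence there are $b_0<b_1<\dots\to\infty$ with $f(b_{j+1})=b_j$. The intervals $I_j=[b_j,b_{j+1}]$ satisfy $f(I_j)\supseteq I_{j-1}$ for $j\ge1$, and $f(I_0)\supseteq(0,b_0]$.

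For small $u$, (7) gives $u^2\int_0^Tr^2e^{2\omega r}dr\ge c$. Therefore
$$y(s+T)^2\ge ch(s)/T\ \text{ if }\omega=0,\qquad y(s+T)^2\ge ch(s)\ \text{ if }\omega>0. \tag{8}$$
In particular $f(0+)=\infty$. So there are compact intervals $J\subset(0,b_0]$, arbitrarily near zero, such that $f(J)$ contains some $I_j$.

Choose such intervals successively to form a chain
$$J_1,\ I_{j_1},\dots,I_0,\ J_2,\ I_{j_2},\dots,I_0,\ J_3,\dots,$$
in which the image of each interval contains the next. By the nested compact set argument of [15], some orbit of $f$ follows the whole chain.

The time at which it visits $J_k$ is at most a number $\bar s_k$ that depends only on the earlier intervals. Choose $J_k$ so near zero that, on $J_k$,
$$T\ge k,\qquad k\sup_{t\ge T}\varrho(t)^2\le h(\bar s_k).$$
Then (8) gives the claim. ∎

### B. Slow convergence from almost every large initial disagreement

**Theorem IV.2.** *Let $N=2$, $|w_{12}|=1$, $A=0$, $B=K=1$, $\beta_1=\frac1{12}$, $\beta_2=\frac1{11}$ and $h=4e^{-4t}$. For all sufficiently large values of $\|\delta(0)\|$ outside a countable set,*
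$$\limsup_{t\to\infty}\sqrt t\,(\log t)\,\|\delta(t)\|>0. \tag{9}$$

These thresholds exceed the sufficient bound in [1]. They do satisfy Assumption III.1, so $\|\delta(t)\|=o(t^{-1/2})$.

*Proof.* Put $y=\delta_1=-\delta_2$ and $b=-\hat\delta_2$, so that $\dot y=-(\hat\delta_1+b)$. The dynamics are invariant under multiplying the states by a nonzero number and the credits and $h$ by its square.

Start a *cycle* at an event of agent 1. Shift time to zero and normalize so that
$$y=\hat\delta_1=1,\qquad b=1+\rho,\qquad\eta_2=\eta,\qquad h(s)=\chi e^{-4s}.$$
We take $p=(\rho,\eta,\chi)$, with $\eta,\chi\ge0$, in a small ball about $0$. Terms $o(1)$ tend to zero with its radius. The initial state has $p=(0,0,4/y(0)^2)$. Define
$$\psi_i(\theta,u)=\beta_i\Big(\theta+u\frac{1-e^{-4\theta}}4\Big)-\frac{\theta^3}3 .$$
Its positive zero $T_i(u)$ is smooth near $u=0$, with $T_i(0)=\sqrt{3\beta_i}$ and $T_i'(0)>0$.

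*Step 1: the first two events.* For $p=0$, agent 1 fires at time $1/2$, when $y=0$ and $\eta_2=1/66$. After a further time $s$,
$$y=-s,\qquad\eta_1=\frac s{12}-\frac{s^3}3,\qquad\dot\eta_2=\frac1{11}-(1+s)^2 .$$
So agent 2 fires after a further time $s_*\in(0,1/60]$.

The credits leave and reach zero transversally. Hence the same order of events holds for small $p$, with data that depend smoothly on $p$. Agent 1 broadcasts the value
$$\epsilon(p)=1-(2+\rho)\,T_1\!\Big(\frac{\chi}{(2+\rho)^2}\Big),$$
for which
$$\epsilon(0)=0,\qquad\nabla\epsilon(0)=-\tfrac12\big(1,0,T_1'(0)\big). \tag{10}$$

*Step 2: a long silence.* While agent 1 stays silent, let $s_0<s_1<\dots$ be the events of agent 2. Put $r=y+\epsilon$, $r_j=r(s_j)$ and $u_j=h(s_j)/r_j^2$. At $p=0$ we have $r_0=-s_*$ and $u_0=0$. At time $s_j+\theta$,
$$r=(1-\theta)r_j,\qquad b-y=\theta r_j,\qquad\eta_2=r_j^2\psi_2(\theta,u_j).$$
Thus $s_{j+1}-s_j=T_2(u_j)$ and $u_{j+1}=\phi(u_j)$, where
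$$\phi(u)=\frac{ue^{-4T_2(u)}}{(1-T_2(u))^2}.$$
Since $0.52<T_2(0)<0.53$, we have $|\phi'|\le3/4$ near zero. So $u_j$ and $\nabla_pu_j$ decay geometrically, and uniformly in $j$,
$$0<|r_j|\le2^{-j}|r_0|,\qquad\|\nabla_ps_j\|+\|\nabla_p\log|r_j|\|\le C. \tag{11}$$

Since $e_1=2\epsilon-r$, we have $\eta_1(s)=G(s)-4\epsilon^2(s-s_0)$, where
$$G(s)=\eta_1(s_0)+\int_{s_0}^s\big[\beta_1(q_1^2+h)+4\epsilon r-r^2\big].$$
By (11), $\int_{s_0}^\infty r^2\le0.53\cdot\frac43r_0^2\le r_0^2$. Therefore
$$C\ge G\ge\frac{s_*}{12}-\frac{s_*^3}3-s_*^2-o(1)\ge c .$$
The interval $[s_i,s_i+\theta]$ contributes $r_i^2g_1(\theta,u_i)+\epsilon r_ig_2(\theta)$ to $G$, with $g_1,g_2$ smooth. So, as a function of $(p,\theta)$,
$$\nabla_p\,G(s_j+\theta)=O(1),\qquad\partial_\theta G(s_j+\theta)=O(|r_j|). \tag{12}$$

Suppose $\epsilon\ne0$. Every zero $s_0+D$ of $\eta_1$ has $D\asymp\epsilon^{-2}$, and there $\dot\eta_1=-4\epsilon^2(1+o(1))$. So there is exactly one such zero. Agent 1 fires there, and this ends the cycle.

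Write $s_0+D=s_j+\theta$ with $0\le\theta<T_2(u_j)$. The state at this time is $y^+=-\epsilon+(1-\theta)r_j=-\epsilon(1+o(1))$. With $z=r_j/y^+$, the next cycle starts from
$$p^+=\big(\theta z,\ z^2\psi_2(\theta,u_j),\ z^2u_je^{-4\theta}\big). \tag{13}$$
By (11), $\|p^+\|\le e^{-cD}$, while $D\ge c\|p\|^{-2}$. So $p^+$ lies in the same ball. If $\epsilon(p^+)\neq0$, the next silence has length $D^+\ge e^{cD}$.

*Step 3: the exceptional set.* Call a $C^1$ arc $p(\cdot)$ in the ball *regular* if $0<\|p'\|\le C_0|\epsilon'|$, where primes denote derivatives along the arc. By (10), we can fix $C_0\ge3$ so that the initial arc $(0,0,\chi)$ is regular. We then shrink the ball as needed.

On a regular arc, $\epsilon$ vanishes at most once. Elsewhere, consider the equation $\eta_1(s_j+\theta)=0$ that ends the cycle. By (11) and (12), its left side has $\theta$-derivative $-4\epsilon^2(1+o(1))$. Its derivative along the arc at fixed $\theta$ is $-8\epsilon D\epsilon'(1+o(1))\ne0$.

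Hence, for each $j$, the parameters with $\theta=0$ are isolated. The remaining parameters form countably many open intervals. On each of them, $j$ is constant and $|\theta'|\asymp|\epsilon'|/|\epsilon|^3$. It follows that
$$u_j'=o(\theta'),\qquad z'/z=O\big(|\epsilon'/\epsilon|+|z\theta'|\big)=o(\theta').$$
Now (13) gives $(p^+)'=z\theta'\,[(1,0,0)+o(1)]$. By (10), each image arc is regular. By induction, only countably many initial values lead to a cycle with $\epsilon=0$.

*Step 4: the rate.* For any other initial value, let the $k$th cycle end at time $t_k$ and have silence $D_k\le t_k$. In a small enough ball, $D_{j+1}\ge e^{cD_j}\ge D_j^4$ and $c/D_j\ge D_j^{-3/2}$. Therefore
$$\frac{y(t_k)^2}{y(0)^2}\ge\prod_{j\le k}\frac c{D_j}\ge\frac c{D_kD_{k-1}^2}\ge\frac c{t_k(\log t_k)^2}.\qquad∎$$

The same behavior occurs without an offset. Keep the graph and thresholds, and take $h\equiv0$, $A=\operatorname{diag}(0,-2)$ and $B=K^T=(1,0)^T$. Assumption III.1 holds with $\gamma=2$. The second coordinates are predicted exactly. If their initial disagreement is $\Delta$, they add $\Delta^2e^{-4t}$ to $\|q_i\|^2$. The proof then applies with $\chi=\Delta^2/y(0)^2$, so (9) holds for almost every initial state in a nonempty open cone.

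### C. The grounded condition cannot be dropped

**Proposition IV.3.** *There is a system with marginally stable $A$ that satisfies the hypotheses of [1] and has $\inf_t\Phi_R(t)>0$ for every $R>0$.*

*Proof.* Take the complete graph on nine vertices with unit weights, $h=e^{-t}$, and
$$A=\begin{pmatrix}1&-1\\2&-2\end{pmatrix},\qquad B=K=\begin{pmatrix}1/2&0\\0&1\end{pmatrix}.$$
The eigenvalues of $A$ are $0$ and $-1$, and $A+A^T-9BB^T<0$. So the hypotheses of [1] hold with $P=I$ and all sufficiently small thresholds. Choose these with $\beta_2=\dots=\beta_9<\beta_1/64$.

Let $w=(1,1)^T\in\ker A$. Consider the solution with $\delta_2=\dots=\delta_9=y$, $\delta_1=-8y$ and $y(0)=\varepsilon w$. Before the first event, $\dot y=Ay-9\varepsilon BKw$, so
$$y(s)=\varepsilon\big(\tfrac92sw+O(1)\big),\qquad\eta_1\ge64\eta_2+(\beta_1-64\beta_2)\int_0^sh .$$
As $\varepsilon\to0$, agents $2,\dots,9$ therefore fire first, at a time $T\asymp\varepsilon^{-2/3}$, and $\eta_1(T)\ge c$.

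While agent 1 is silent, $\xi=y+8\varepsilon w$ satisfies
$$\dot\xi=(A-BK)\xi-BKe_2,\qquad q_2=\xi+e_2 .$$
The matrix $A-BK$ has determinant $-1/4$, and $w$ is not one of its eigenvectors. Let $\xi_+$ and $\xi_-$ be its unstable and stable coordinates. Choose $c_1>0$ so that $Q(\xi)=\xi_+^2-c_1\xi_-^2$ has $Q(w)>0$. Then $\dot Q\ge c\|\xi\|^2-C\|e_2\|^2$.

Put $Z=Q(\xi)-C_1(\eta_2+\beta_2H)$. Taking $C_1$ large and then $\beta_2$ small, we obtain from (2), for small $\varepsilon$,
$$\dot Z\ge c\|\xi\|^2,\qquad Z\le C\|\xi\|^2,\qquad Z(T)\ge c\varepsilon^{2/3}.$$

Fix a small $d>0$. Suppose that $\|\xi\|\le d$ on $[T,T']$ and that agent 1 has not fired in $(0,T')$. Then $Z$ grows exponentially, so $T'-T=O(\log(1/\varepsilon))$. Also $\int_T^{T'}\|\xi\|^2\le Cd^2$. Since $e_1=8\xi-72\varepsilon w$,
$$\int_T^{T'}\|e_1\|^2\le Cd^2+o(1)<\eta_1(T).$$
So $\|\xi\|$ reaches $d$ before agent 1 can fire. This happens after time $T\to\infty$, although $\delta(0)\to0$. ∎

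## V. Conclusion

Under a grounded small-gain condition and with a positive, exponentially decaying offset, the spectral abscissa of $A$ determines the worst-case rate of the integral-type trigger. In the marginal case that rate is exactly $t^{-1/2}$. The loss of exponential convergence comes from credit that never expires, and it can occur without an offset. Theorem IV.2 uses the special value $\beta_1=1/12$. We leave open whether a set of initial states of positive measure can converge subexponentially for an open set of thresholds.
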